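# First-Order Exact Error of Finite Gaussian Projection Ensembles with Sublinear Projection Dimension or Effective Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

A singular $d\times d$ covariance estimate can be regularised by averaging $M$ random compressions of it to $k$ dimensions. Existing analyses give sufficient conditions for this average to be close to its infinite limit. This paper determines the error itself. We consider Gaussian projections with $M\ge d/k$, and assume that either $k$ or the effective rank $r$ of the covariance is $o(d)$. We prove that the spectral norm error equals, up to a factor $1+o(1)$, the value of an explicit minimisation in one variable, uniformly over the covariance and the ensemble size. A companion formula gives the direction-wise relative error under a stronger condition, for which $k=o(\sqrt d)$ suffices. It follows that the required ensemble size has a sharp threshold. For a fixed relative tolerance $\epsilon\in(0,1)$ we compute it, leading constant included, whenever one of $r$, $k$ and $\log d$ dominates the other two. In the last case it is asymptotic to $2d\log d/(\epsilon k(k+1+r))$, so an ensemble of size linear in $d$ does not always suffice.

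**Keywords**

Random projection ensembles, estimation of distribution algorithms, covariance regularisation, random matrix theory

## 1 Introduction

An estimation of distribution algorithm (EDA) in a large search space often has to learn a covariance $\Sigma$ from fewer points than there are dimensions. Building on Marzetta et al. (2011), Kabán et al. (2016) proposed to estimate and sample in $M$ random $k$-dimensional subspaces. The resulting search covariance is proportional to $\frac1M\sum_i R_i^TR_i\Sigma R_i^TR_i$, where the $R_i$ are independent $k\times d$ Gaussian matrices. Its limit as $M\to\infty$ has a closed form, and the practical question is how far a finite ensemble is from that limit.

Theorem 1 of Kabán et al. (2016) bounds the probability of a given relative spectral error, using truncation and the inequality of Ahlswede and Winter (2002). The authors extract a sufficient size of roughly $d\log d$, and anticipate that $\mathcal O(d)$ is enough. Kabán (2017, 2020) later reported sufficient sizes linear in $d$ for such approximators of the precision and covariance matrices. These results are one-sided. General tools have also become much sharper (Bandeira et al., 2023; Brailovskaya and van Handel, 2024; Tropp, 2026). However, comparison with a Gaussian matrix identifies the norm of a sum only when the summands are small, and near the critical ensemble size a single summand can be as large as the whole error.

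Exact errors are known for related models. Han (2022) found the first-order spectral error of the Gaussian sample covariance; see also Stojnic (2026). Lu and Li (2020) found the top eigenvalues of a sample covariance with bounded weights that depend on one direction of the data, for sample sizes proportional to $d$. Kovačević et al. (2025) and Krzakala et al. (2026) treat multi-index versions, and Péché (2026) studies the limiting spectrum of a related weighted model. In our problem the weights are unbounded $k\times k$ matrices, they may depend on all $d$ coordinates, and both $k$ and $Mk/d$ may diverge.

Our aim is to replace the upper bound of Kabán et al. (2016) by an asymptotic equality. We achieve this for all $M\ge d/k$, which is the range their algorithm allows, provided that $\min\{k,r\}=o(d)$, where $r=\mathrm{Tr}(\Sigma)/\|\Sigma\|$. Since $r$ is smaller than the number of selected individuals, this covers every $k$ when the population is small relative to $d$.

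Several ingredients are borrowed. Conditioning on the coordinates that drive the weights follows Lu and Li (2020). The upper bound uses Gaussian comparison, as does Han (2022). The shape of our formula, and the idea of reading a feasible point off a resolvent, go back to Lehner (1999). The harm done by a few large weights is familiar from phase retrieval (Chen and Candès, 2017).

Section 2 sets up the problem. Section 3 states and proves the main theorem, and Section 4 derives closed forms and thresholds. Section 5 lists what remains open.

## 2 The Challenges of a Finite Ensemble in High Dimensions

Let $1\le k\le d$ and let $\Sigma\neq0$ be positive semi-definite. Relative errors are unaffected by scaling and rotation, so we take $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with decreasing entries and $\mathrm{Tr}\,\Sigma=1$. Write $R_i=G_i/\sqrt d$, where $G_i$ has independent standard normal entries. Up to a deterministic factor, the ensemble covariance and its mean are

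$$S_M=\frac1{Mk}\sum_{i=1}^M G_i^TA_iG_i,\qquad A_i=G_i\Sigma G_i^T,\qquad S_\infty=I+(k+1)\Sigma$$

(Kabán et al., 2016, Lemma 2). We use the notation

$$\lambda=\lambda_1=1/r,\qquad \mu=\|S_\infty\|=1+(k+1)\lambda,\qquad N=Mk,\qquad \gamma=d/N .$$

The pair $(G,A)$ is a generic copy of $(G_i,A_i)$, and $g_j$ is the $j$th column of $G$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$ for the spectral, Frobenius and Euclidean norms. The letters $C,c$ denote positive absolute constants, and $d$ is assumed to exceed an absolute constant.

For $B\in\{I,S_\infty\}$ we study

$$Z_B=\|B^{-1/2}(S_M-S_\infty)B^{-1/2}\|.$$

The ratio $Z_I/\mu$ is the relative error bounded by Kabán et al. (2016). The quantity $Z_{S_\infty}$ is the least $\epsilon$ such that $(1-\epsilon)S_\infty\preceq S_M\preceq(1+\epsilon)S_\infty$, so it controls the search variance in every direction.

Informally, the error has three sources: the spread of the bulk of the spectrum, the coupling between the leading eigenvectors of $\Sigma$ and the other directions, and the single largest weight $A_i$. Each of them dominates for some parameter values, so an exact formula has to contain all three.

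## 3 Approach to the Exact Error

### 3.1 A Variational Formula

Define the level $a$ by

$$\Pr\{\|A\|>a\}=1/d,$$

and let $A\wedge a$ be $A$ with its eigenvalues capped at $a$. For $0<m<1/a$ put

$$f_m(t)=\frac{mt^2}{1-mt},\qquad \phi(m)=\frac1k\,\mathrm E\,\mathrm{Tr}f_m(A\wedge a),\qquad \Psi(m)=\frac1k\,\mathrm E\big[G^Tf_m(A\wedge a)G\big].$$

The matrix $\Psi(m)$ is diagonal, because changing the sign of a column of $G$ leaves $A$ unchanged. Finally, let

$$\mathcal F_B(m)=\max\Big\{\frac\gamma m+\phi(m),\ \|B^{-1/2}\Psi(m)B^{-1/2}\|\Big\},\qquad \mathcal E_B=\inf_{0<m<1/a}\mathcal F_B(m).\tag{1}$$

The two terms and the constraint correspond to the three sources of error. The ensemble size enters only through $\gamma$.

**THEOREM 1 (EXACT ERROR OF A FINITE ENSEMBLE):** *For every $\delta\in(0,1)$ there is $\eta_0(\delta)>0$ with the following property. Let $B\in\{I,S_\infty\}$. If $M\ge d/k$ and*

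$$\eta:=\frac{\min\{k,r\}\,\|B\|^2}{d}\le\eta_0(\delta),$$

*then $\mathrm E\,|Z_B/\mathcal E_B-1|\le\delta$.*

For $B=I$ the condition asks only that $\min\{k,r\}/d$ be small. For $B=S_\infty$ we have $\eta\le(2k+1)(k+2)/d$, so $k=o(\sqrt d)$ suffices for every $\Sigma$. There is no upper limit on $M$.

### 3.2 Analysis of the Weights

We use the following standard facts (Gordon, 1985; Pisier, 1986; Ledoux and Talagrand, 1991), together with Bernstein's inequality and net arguments (Vershynin, 2018).

- *Concentration.* A locally Lipschitz function $F$ of a standard Gaussian vector satisfies $\|F-\mathrm EF\|_{L^p}\le C\sqrt p\,\||\nabla F|\|_{L^p}$ for $p\ge2$. If $F$ is $\ell$-Lipschitz, then $\Pr\{F>\mathrm EF+\ell u\}\le e^{-u^2/2}$.
- *Isoperimetry.* Let $\bar\Phi$ be the standard normal tail. If $F$ is $\ell$-Lipschitz and $\Pr\{F>t\}=\bar\Phi(x)$, then $\Pr\{F>t+\ell u\}\le\bar\Phi(x+u)$ for $u\ge0$.
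- *Chevet's inequality.* If a seminorm on $\mathbb R^p$ satisfies $\|x\|_*\le\ell|x|$, then a standard Gaussian $p\times q$ matrix $U$ satisfies $\mathrm E\max_{|x|=1}\|Ux\|_*\le \mathrm E\|g\|_*+\ell\sqrt q$, where $g\sim\mathcal N(0,I_p)$.
- *Spectral functions.* An $\ell$-Lipschitz real function acts on symmetric matrices as an $\ell$-Lipschitz map in Frobenius norm. Applying this to $\left(\begin{smallmatrix}0&V\\V^T&0\end{smallmatrix}\right)$ shows that $V\mapsto h(VV^T)$ is $\sqrt2\ell$-Lipschitz whenever $t\mapsto h(t^2)$ is $\ell$-Lipschitz.

Put $w=k+\log d$, $L=w/k$ and $z_d=\bar\Phi^{-1}(1/d)\sim\sqrt{2\log d}$.

**LEMMA 1 (THE LARGEST WEIGHT):** *We have $(\mathrm E\|A\|^p)^{1/p}\le C(\mu+\lambda p)$ for $p\ge1$, and*

$$\max\{\tfrac12,\,k\lambda,\,\lambda z_d^2\}\le a\le\big(1+\sqrt{k\lambda}+\sqrt{2\lambda\log d}\big)^2.\tag{2}$$

*In particular $a\asymp\mu+\lambda\log d$ and $a\le CL\mu$. For $\delta\in[0,1]$,*

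$$\Pr\{\|A\|>(1+\delta)a\}\le d^{-1}e^{-c\delta^2w}.\tag{3}$$

*For fixed $\delta\in(0,1)$, $\Pr\{\max_{i\le M}\|A_i\|\le(1-\delta)a\}\to0$ as $d\to\infty$, uniformly in $k$, $\Sigma$ and $M\ge d/k$.*

PROOF: The variable $\|A\|^{1/2}=\|G\Sigma^{1/2}\|$ is $\sqrt\lambda$-Lipschitz, and its mean is at most $1+\sqrt{k\lambda}$ by Chevet's inequality. Concentration gives the moment bound and the upper bound in (2). For the lower bound, use $\|A\|\ge A_{11}$ and $\|A\|\ge\lambda|g_1|^2\ge\lambda G_{11}^2$. The probabilities $\Pr\{A_{11}>1/2\}$ and $\Pr\{|g_1|^2>k\}$ are bounded below, by the Paley–Zygmund inequality and the central limit theorem respectively.

Since $a\ge c\lambda w$, the numbers $\sqrt{(1\pm\delta)a}$ differ from $\sqrt a$ by at least $u\sqrt\lambda$, with $u=c\delta\sqrt w$. Isoperimetry and the inequality $\bar\Phi(x+u)\le e^{-u^2/2}\bar\Phi(x)$ for $x\ge0$ give (3). They also give

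$$\pi:=\Pr\{\|A\|>(1-\delta)a\}\ge\bar\Phi(z_d-u)\ge\min\{1/2,\ e^{u^2/2}/d\}.$$

If $k\le\sqrt d$, then $M\pi\ge\min\{\sqrt d/2,\,e^{u^2/2}/w\}\to\infty$. If $k>\sqrt d$, then $u-z_d\to\infty$ and $\pi\to1$. In both cases $(1-\pi)^M\to0$. ∎

**LEMMA 2 (SIZE OF THE FORMULA):** *We have $\mathcal F_B(m)\ge m\mu^2/(4\|B\|)$, and*

$$\mathcal E_B\ge\max\Big\{\gamma a,\ \frac\mu2\sqrt{\gamma/\|B\|}\Big\},\qquad \mathcal E_I\le C(\gamma a+\mu\sqrt\gamma).\tag{4}$$

PROOF: We have $\mathrm E\,g_1^TAg_1=k\mu$. Capping lowers this by at most $\mathrm E[|g_1|^2\|A\|;\|A\|>a]\le Ck\mu/\sqrt d\le k\mu/2$. By the Cauchy–Schwarz inequality, $\mathrm E\,g_1^T(A\wedge a)^2g_1\ge k\mu^2/4$, so $\Psi_{11}(m)\ge m\mu^2/4$. Together with $\mathcal F_B(m)\ge\gamma/m$, this proves the lower bounds.

For $m\le1/(2a)$, the moment bound in Lemma 1 gives $\phi(m),\Psi_{jj}(m)\le Cm\mu^2$. Take $m=\min\{1/(2a),\sqrt\gamma/\mu\}$. ∎

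Since $f_m$ increases with $m$, we also have the scaling property

$$\mathcal F_B(\theta m)\le\mathcal F_B(m)/\theta,\qquad 0<\theta\le1.\tag{5}$$

It holds for the same reason for all the variants of $\mathcal F_B$ that appear below.

**LEMMA 3 (SMOOTH BOUNDED WEIGHTS):** *Let $\omega$ be a standard Gaussian vector, and let $U$ be a $k\times q$ matrix of distinct coordinates of $\omega$, with $q\le N$. Let $F(\omega)$ be a symmetric $k\times k$ matrix with $\|F\|\le b$ that is $b/\sqrt k$-Lipschitz in Frobenius norm. Then, for $M$ independent copies,*

$$\mathrm E\Big\|\frac1N\sum_{i=1}^M\big(U_i^TF_iU_i-\mathrm E[U^TFU]\big)\Big\|\le Cb\sqrt{q/N}.$$

PROOF: Fix a unit vector $x$. Let $y=Ux$, and let $\tilde y$ be its projection onto the ball of radius $2\sqrt k$. The function $\tilde y^TF\tilde y$ is $8b\sqrt k$-Lipschitz, so the sum of its $M$ copies is $8b\sqrt N$-Lipschitz. Moreover,

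$$|y^TFy-\tilde y^TF\tilde y|\le b(|y|^2-4k)_+,\qquad \Pr\{|y|^2>4k+t\}\le2^{k/2}e^{-k-t/4}\le e^{-t/4}.$$

By concentration and Bernstein's inequality, $\sum_iy_i^TF_iy_i$ is within $Cb(\sqrt{Nt}+t)$ of its mean with probability at least $1-4e^{-t}$. Take a union bound over a $1/4$-net of the sphere with at most $9^q$ points, and integrate. ∎

For a symmetric weight $F$, with the pairs $(G_i,F_i)$ i.i.d., write $\Delta(F)=\frac1N\sum_i(G_i^TF_iG_i-\mathrm E[G^TFG])$. Thus $S_M-S_\infty=\Delta(A)$. For weights that are rarely nonzero, we use the Frobenius variance and the fact that $G^TFG$ has rank at most $k$:

$$\mathrm E\|\Delta(F)\|^2\le\frac M{N^2}\mathrm E\|G^TFG\|_F^2\le\frac1N\,\mathrm E\big[\|G\|^4\|F\|^2\big].\tag{6}$$

### 3.3 Analysis of the Finite Ensemble

We shall reduce Theorem 1 to the following result about fixed weights, which is proved in the Appendix. Its relative error does not depend on $N$, and this is what allows $M$ to be arbitrarily large.

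**THEOREM 2 (FIXED WEIGHTS):** *Let $T\neq0$ be a fixed $N\times N$ positive semi-definite matrix, $X$ a fixed $N\times s$ matrix, and $Y$ a standard Gaussian $N\times n$ matrix, with $1\le s\le n$. Put*

$$H(T,X)=\begin{pmatrix}0&X^TTY\\Y^TTX&Y^TTY-\mathrm{Tr}(T)I_n\end{pmatrix},$$

$$\Lambda(T,X)=\inf_{0<m<1/\|T\|}\max\Big\{\frac nm+\mathrm{Tr}f_m(T),\ \|X^Tf_m(T)X\|\Big\}.$$

*Then $\mathrm E\,\big|\|H\|-\Lambda\big|\le C(s/n)^{1/6}\Lambda$.*

PROOF OF THEOREM 1: Take any sequence of instances with $\eta\to0$; then $d\to\infty$. Fix $\delta\in(0,1/4)$ and drop the subscript $B$. It suffices to show that $\limsup\mathrm E|Z/\mathcal E-1|\le C\delta$.

We have $L^p\eta\to0$ for every fixed $p$. Indeed, either $k\ge\log d$ and $L\le2$, or $k<\log d$ and $\eta\le C\log^3d/d$. Set

$$s=\big\lceil\sqrt{d\min\{k,r\}}\,\big\rceil,\qquad n=d-s.$$

Using $k/\mu\le\min\{k,r\}$, Lemma 1 and (4), we obtain

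$$\frac{\|B\|s}d\le2\sqrt\eta,\qquad\frac{\|B\|k}{\mu s}\le\sqrt\eta,\qquad a\sqrt{s/N}\le CL\eta^{1/4}\mathcal E=o(\mathcal E).\tag{7}$$

Split the coordinates after the first $s$, writing $G_i=(X_i,Y_i)$, $\Sigma=\Sigma_1\oplus\Sigma_2$ and $B=B_1\oplus B_2$. Let $Y_i'$ be independent copies of $Y_i$, and define

$$A_i'=X_i\Sigma_1X_i^T+Y_i'\Sigma_2Y_i'^T,\qquad a^+=(1+\delta)a,\qquad T_i=A_i'\wedge a^+.$$

The pair $(X_i,A_i')$ has the law of $(X_i,A_i)$ and is independent of $Y_i$.

*Step 1: Replacing $A_i$ by $A_i'$.* Put $F_i=Y_i\Sigma_2Y_i^T-\mathrm{Tr}(\Sigma_2)I_k$, and define $F_i'$ in the same way from $Y_i'$. Then $A_i-A_i'=F_i-F_i'$.

Both $\|\Sigma_2\|$ and $\mathrm{Tr}\,\Sigma_2^2$ are at most $1/s$. Bernstein's inequality and a net in $\mathbb R^k$ therefore give $\Pr\{\|F\|>b\}\le d^{-4}$ for $b=C(\sqrt{w/s}+w/s)$. Let $\tilde F$ be $F$ with its eigenvalues clipped to $[-b,b]$. Its Lipschitz constant is at most $3\sqrt{(1+b)/s}\le Cb/\sqrt k$.

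Apply Lemma 3 with $q=d$ to $\tilde F$. Apply (6) and the Cauchy–Schwarz inequality to $F-\tilde F$, using $\|F\|\le1+\|A\|$. This yields

$$\mathrm E\|\Delta(F)\|\le Cb\sqrt\gamma+C\mu/\sqrt N.$$

By (4), $b\sqrt\gamma\le C(\sqrt x+x)\mathcal E$, where $x=\|B\|w/(\mu s)\le L\sqrt\eta\to0$. The second term is $o(\mathcal E)$ by (7). The same argument applies to $F'$, so $\mathrm E\|\Delta(A-A')\|=o(\mathcal E)$.

*Step 2: Capping.* The $L^{\log d}$ norm of $\|G\|^4\|A'\|^2$ is at most $Cd^2a^2$. Hölder's inequality and (3) give

$$\mathrm E\big[\|G\|^4\|A'\|^2;\ \|A'\|>a^+\big]\le Cd\,a^2e^{-c\delta^2w}.$$

Hence, by (6), (4) and $L\sqrt{\|B\|}\le Cw$,

$$\mathrm E\|\Delta(A'-A'\wedge a^+)\|\le Ca\sqrt\gamma\,e^{-c\delta^2w}\le Cwe^{-c\delta^2w}\mathcal E=o(\mathcal E).\tag{8}$$

*Step 3: Conditioning.* Stack the $X_i$ into $X$ and the $Y_i$ into $Y$, and let $T=\bigoplus_iT_i$. Since $k\lambda\le a^+$, the power $T_i^p$ satisfies the assumptions of Lemma 3 with $b=3p(a^+)^p$, for each integer $p\ge1$. Its trace is then $b$-Lipschitz. Therefore

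$$\frac1N\mathrm E\big\|X^TT^pX-\mathrm E X^TT^pX\big\|+\frac1N\mathrm E\big|\mathrm{Tr}\,T^p-\mathrm E\,\mathrm{Tr}\,T^p\big|\le Cp(a^+)^p\sqrt{s/N}.\tag{9}$$

As $Y$ is independent of $(T,X)$,

$$N\Delta(A'\wedge a^+)=H(T,X)+\big(X^TTX-\mathrm EX^TTX\big)\oplus\big(\mathrm{Tr}\,T-\mathrm E\,\mathrm{Tr}\,T\big)I_n.$$

The last term has expected norm $o(N\mathcal E)$, by (9) with $p=1$ and (7).

Conjugating $H(T,X)$ by $B_1^{-1/2}\oplus I$ gives $H(T,XB_1^{-1/2})$. The further conjugation by $I\oplus B_2^{-1/2}$ changes the norm by a factor $1+o(1)$. Indeed, $B_2=I$ if $B=I$, while $\|B_2-I\|\le(k+1)/s\le2\sqrt\eta$ if $B=S_\infty$.

Put $\hat{\mathcal E}=\Lambda(T,XB_1^{-1/2})/N$. Steps 1 and 2, and Theorem 2 applied conditionally on $(T,X)$, give

$$\mathrm E|Z-\hat{\mathcal E}|\le o(\mathcal E)+o(1)\,\mathrm E\hat{\mathcal E}.\tag{10}$$

*Step 4: Identifying $\hat{\mathcal E}$.* By definition, $\hat{\mathcal E}$ is the infimum over $0<m<1/\|T\|$ of

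$$\hat{\mathcal F}(m)=\frac1N\max\Big\{\frac nm+\mathrm{Tr}f_m(T),\ \|B_1^{-1/2}X^Tf_m(T)XB_1^{-1/2}\|\Big\}.$$

Define $\phi^+,\Psi^+,\mathcal F^+,\mathcal E^+$ as in Section 3.1, with $a^+$ in place of $a$. For $m<1/a^+$,

$$f_m(t\wedge a)\le f_m(t\wedge a^+)\le(1+\delta)f_{(1+\delta)m}(t\wedge a).$$

Thus $\mathcal F(m)\le\mathcal F^+(m)\le(1+\delta)\mathcal F((1+\delta)m)$, and $\mathcal E\le\mathcal E^+\le(1+\delta)\mathcal E$.

Let $J=(0,(1-\delta)/a^+]$. The means of $\mathrm{Tr}f_m(T)/N$ and $X^Tf_m(T)X/N$ are $\phi^+(m)$ and the leading $s\times s$ block of $\Psi^+(m)$. Let $\rho$ be the supremum over $J$ of the sum of the norms of the two deviations from these means. Expanding $f_m(t)=\sum_{p\ge2}m^{p-1}t^p$ and summing (9) gives

$$\mathrm E\rho\le C\delta^{-2}a\sqrt{s/N}=o(\mathcal E).$$

We next show that the entries $\Psi^+_{jj}$ with $j>s$ can be ignored. Replace $g_j$ by an independent copy $g_j'$ inside $A$. This turns $\Psi_{jj}^+$ into $\phi^+$, and it moves $A$ by at most $(|g_j|^2+|g_j'|^2)/s$ in Frobenius norm. For $m\in J$, the function $f_m(t\wedge a^+)$ is $2ma^+/\delta^2$-Lipschitz. By Lemma 2 and (7),

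$$|\Psi^+_{jj}(m)-\phi^+(m)|\le C\delta^{-2}mak/s\le C\delta^{-2}L\sqrt\eta\ \mathcal F^+(m).$$

Since $B\succeq I$ and $n/d\to1$, we conclude that

$$|\hat{\mathcal F}(m)-\mathcal F^+(m)|\le o(1)\mathcal F^+(m)+\rho\qquad\text{uniformly on }J.$$

It remains to compare the ranges of $m$. By (5), $\mathcal E^+\le\inf_J\mathcal F^+\le\mathcal E^+/(1-\delta)$. Since $\|T\|\le a^+$, we always have $\hat{\mathcal E}\le\inf_J\hat{\mathcal F}$. By Lemma 1, $\|T\|\ge(1-\delta)a$ with probability tending to one, and on that event (5) gives

$$\hat{\mathcal E}\ge\frac{(1-\delta)^2}{1+\delta}\inf_J\hat{\mathcal F}.$$

On the complementary event we use $\hat{\mathcal E}\ge0$. Altogether, $\mathrm E|\hat{\mathcal E}-\mathcal E|\le(C\delta+o(1))\mathcal E$, and (10) completes the proof. ∎

### 3.4 Deviation Probabilities

**THEOREM 3 (CONCENTRATION OF THE ERROR):** *Let $M\ge d/k$, $2\le t\le d$ and $\alpha_t=\mu+\lambda(t+\log M)$. With probability at least $1-e^{-t}$,*

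$$|Z_B-\mathrm EZ_B|\le C\sqrt t\,\big(\alpha_t/\sqrt N+\gamma\sqrt{\lambda\alpha_t}\big).\tag{11}$$

*In particular, if $\delta\in(0,1)$, $\min\{k,r\}\le\eta_0(\delta)d$ and $d/k\le M\le d^{10}$, then*

$$\Pr\{|Z_I/\mathcal E_I-1|>2\delta\}\le8\exp\{-c\delta^2(k+r+\log d)\}.$$

PROOF: For $|x|\le1$, the gradient of $x^TG_i^TA_iG_ix$ with respect to $G_i$ is

$$2A_iG_ixx^T+2G_ix(\Sigma G_i^TG_ix)^T.$$

Let $\alpha=\max_i\|A_i\|$, let $\mathbf G$ be the stack of the $G_i$, and let $V=\max_{|x|=1}(\sum_i|G_ix|^4)^{1/4}$. Since $\|\Sigma G_i^T\|\le\sqrt{\lambda\alpha}$, almost everywhere

$$|\nabla Z_B|\le\frac2N\big(\alpha\|\mathbf G\|+\sqrt{\lambda\alpha}\,V^2\big).$$

Chevet's inequality gives $\mathrm EV\le\sqrt d+(3Mk^2)^{1/4}$, and $V$ is $1$-Lipschitz. By concentration, the $L^{2t}$ norms of $\alpha$, $\|\mathbf G\|$ and $V^2$ are at most $C\alpha_t$, $C\sqrt N$ and $C(d+k\sqrt M)$. Also $k\sqrt{M\lambda\alpha_t}\le\alpha_t\sqrt N$. The $L^t$ concentration inequality and Markov's inequality now give (11).

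For the second claim put $\bar w=k+r+\log d$. If $t\le\bar w$, then $\alpha_t\le C\lambda\bar w\le Ca$. Since $\mu\ge\lambda(k+r)$ and $\bar w^{3/2}\le C\sqrt d\,(k+r)$, the right side of (11) is at most $C\sqrt{t/\bar w}\,\mathcal E_I$ by (4). Take $t=c\delta^2\bar w$ and use Theorem 1. If this $t$ is below $2$, the claim is trivial. ∎

## 4 Impact of the Parameters and Choice of the Ensemble Size

In this section $B=I$, and limits are taken as $d\to\infty$.

### 4.1 Closed Forms

Put

$$\sigma^2=1+(k+1)\mathrm{Tr}\,\Sigma^2,\qquad\nu^2=2(k+1)\lambda+(k^2+3k+4)\lambda^2.$$

**COROLLARY 1:** *Let $M\ge d/k$ and $\min\{k,r\}=o(d)$. Then $Z_I/\mathcal E_I\to1$ in $L^1$, and $\mathcal E_I$ is given as follows.*

*(a) If $k/r\to0$, then*

$$\mathcal E_I\sim\begin{cases}2\sqrt\gamma+\gamma,&a\le1+\gamma^{-1/2},\\ \gamma a+1/(a-1),&a>1+\gamma^{-1/2}.\end{cases}$$

*(b) If $r/k\to0$, then $\mathcal E_I\sim\max\big\{\gamma a,\ \tfrac\mu2\big(\gamma+\sqrt{\gamma^2+4\gamma}\big)\big\}$.*

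*(c) If $\gamma\to0$, or if $k+r=o(\log d)$, then*

$$\mathcal E_I\sim\Theta+\frac{\gamma\sigma^2}\Theta,\qquad\Theta=\max\big\{\sigma\sqrt\gamma,\ \nu\sqrt\gamma,\ 2\gamma\lambda\log d\big\}.$$

The three entries of $\Theta$ are the three sources of error in Section 2, in the same order.

PROOF: The first claim is Theorem 1. Fix a small $\delta>0$. By (5), restricting to $m\le(1-\delta)/a$ changes each infimum below by a factor at most $1/(1-\delta)$, and we let $\delta\to0$ at the end.

On this range $\|f_m(A\wedge a)\|/(m\mu^2)\le\|A\|^2/(\delta\mu^2)$, which is bounded in every $L^p$. Limits in probability therefore determine $\phi$ and all $\Psi_{jj}$ up to an error $o(m\mu^2)$. By Lemma 2, such an error is $o(\mathcal F_I(m))$.

(a) Bernstein's inequality and a net give $\|A-I\|\to0$ in probability. Hence $\liminf a\ge1$, and both $\phi(m)$ and $\Psi_{jj}(m)$ equal $(1+o(1))m/(1-m)$, uniformly. On $(0,1)$, the function $\gamma/m+m/(1-m)$ decreases up to $m=1/(1+\gamma^{-1/2})$ and increases afterwards. Imposing $m<1/a$ gives the two cases.

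(b) Here $\|A\|/\mu\to1$ and $\lambda|g_1|^2/\mu\to1$ in probability, and $\liminf a/\mu\ge1$. On $\{\|A\|\le a\}$, monotonicity and Jensen's inequality give

$$g_j^Tf_m(A)g_j\le|g_j|^2f_m(\|A\|),\qquad g_1^Tf_m(A)g_1\ge|g_1|^2f_m(\lambda|g_1|^2).$$

So $\|\Psi(m)\|=f_m(\mu)+o(m\mu^2)$. Since $\frac1k\mathrm E\,\mathrm{Tr}A^2=\sigma^2\le\mu$ and $\mu\to\infty$, we have $\phi(m)=o(m\mu^2)$. It remains to minimise $\max\{\gamma/m,f_m(\mu)\}$. The two branches meet at the value $\frac\mu2(\gamma+\sqrt{\gamma^2+4\gamma})$, and the constraint $m<1/a$ contributes $\gamma a$.

(c) Write $A=A_0+\lambda_jg_jg_j^T$ and use $\mathrm E|g_j|^4=k(k+2)$ and $\mathrm E|g_j|^6=k(k+2)(k+4)$. This gives

$$\tfrac1k\mathrm E\,g_j^TA^2g_j=\sigma^2+2(k+1)\lambda_j+(k^2+3k+4)\lambda_j^2.$$

The maximum over $j$ is $\sigma^2+\nu^2\asymp\mu^2$. Let $\mathcal F_0(m)=\max\{\gamma/m+m\sigma^2,\ m(\sigma^2+\nu^2)\}$.

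Both $\mathcal F_I$ and $\mathcal F_0$ are at least $cm\mu^2$, and both have infimum at most $C(\gamma a+\mu\sqrt\gamma)$. So only those $m$ matter for which

$$m\mu\le\min\{\mu/a,\ C(\sqrt\gamma+\gamma a/\mu)\}\le C\min\{\mu/a,\sqrt\gamma\}\to0.$$

For them, $f_m(A\wedge a)=mA^2+o(m\mu^2)$ in probability, so $\mathcal F_I\sim\mathcal F_0$. The infimum of $\mathcal F_0$ occurs at $m=\min\{\sqrt\gamma/\sigma,\sqrt\gamma/\nu,1/a\}$. This is the claimed formula, with $a$ in place of $2\lambda\log d$.

To make that replacement, pass to subsequences. If $k+r=o(\log d)$, then $a\sim2\lambda\log d$ by (2). If $(k+r)/\log d$ is bounded below, then $\gamma\to0$. In that case both $\gamma a$ and $\gamma\lambda\log d$ are $o(\mu\sqrt\gamma)$, and neither attains the maximum. ∎

### 4.2 The Critical Ensemble Size

Regard $\mathcal E_I$ as a function of $\gamma>0$. For $0<\theta\le1$,

$$\theta\,\mathcal E_I(\gamma)\le\mathcal E_I(\theta\gamma)\le\sqrt\theta\,\mathcal E_I(\gamma).\tag{12}$$

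The first inequality is immediate from (1), and the second follows by replacing $m$ with $\sqrt\theta\,m$. So for each $\epsilon\in(0,1)$ there is a unique real number $M^*$ with $\mathcal E_I(d/(kM^*))=\epsilon\mu$.

**COROLLARY 2 (SHARP THRESHOLD):** *Fix $\epsilon,\delta\in(0,1)$, and let $\min\{k,r\}=o(d)$ and $M\ge d/k$. Then*

$$\Pr\{\|S_M-S_\infty\|\ge\epsilon\|S_\infty\|\}\to\begin{cases}0,&M\ge(1+\delta)M^*,\\1,&M\le(1-\delta)M^*.\end{cases}$$

*Moreover,*

$$M^*\sim\begin{cases}\dfrac{d}{k(\sqrt{1+\epsilon}-1)^2}&\text{if }k+\log d=o(r),\\[2ex]\dfrac{(1+\epsilon)\,d}{k\epsilon^2}&\text{if }r+\log d=o(k),\\[2ex]\dfrac{2d\log d}{\epsilon\,k(k+1+r)}&\text{if }k+r=o(\log d).\end{cases}$$

PROOF: The first claim follows from Theorem 1 and (12). For the second, by (12) it is enough to exhibit $\gamma\le1$ with $\mathcal E_I(\gamma)\sim\epsilon\mu$. The computations in Corollary 1 hold for all real $\gamma\le1$.

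In the first case $a,\mu\to1$, and part (a) gives $\gamma=(\sqrt{1+\epsilon}-1)^2$. In the second, $a\sim\mu$, and part (b) gives $\gamma=\epsilon^2/(1+\epsilon)$. In the third, take $\gamma=\epsilon\mu/(2\lambda\log d)\to0$. Then $\Theta=\epsilon\mu$ eventually and $\gamma\sigma^2/\Theta=o(\mu)$, so part (c) applies. ∎

For fixed $\epsilon$ and $\min\{k,r\}=o(d)$, these results give the following guidelines.

- By (2) and (4), $M^*\asymp\frac dk\big(1+\frac{\log d}{k+r}\big)$. The anticipated size $M=\mathcal O(d)$ therefore suffices exactly when $\log d=\mathcal O(k(k+r))$. For Gaussian projections with bounded $k$, no linear bound for this relative error can hold uniformly in $\Sigma$.
- When $r$ dominates $k$ and $\log d$, only the total number $Mk$ of random directions matters to first order. A tolerance of $\epsilon=0.1$ asymptotically needs $Mk\approx420\,d$.
- When $k+r=o(\log d)$, as happens if $k$ is small and the selected points lie along a narrow valley, the threshold on $Mk$ is inversely proportional to $k+1+r$. A given number of random directions is then better spent on fewer, larger subspaces.

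## 5 Outlook and Future Work

We determined the first-order spectral error of a finite Gaussian projection ensemble for $M\ge d/k$ and $\min\{k,r\}=o(d)$, and with it the critical ensemble size.

When $k$ and $r$ are both proportional to $d$, Step 1 of the proof is no longer negligible, and we do not obtain the constant. In that range Lemma 3 and the first inequality in (8) with $\delta=0$, both applied to $A$ itself, still give $\mathrm EZ_I\le Ca\sqrt\gamma\le C\mu\sqrt\gamma$.

We have not quantified $\eta_0(\delta)$, and we expect convergence to be slow when the largest weight dominates. It would be useful to test the formula numerically at practical dimensions. Extending it to sparse and binary projections, which will need a substitute for Gaussian comparison, is a further open problem.

## Appendix

PROOF OF THEOREM 2: By rotation invariance take $T=\mathrm{diag}(t_1,\dots,t_N)$. Both $H$ and $\Lambda$ are homogeneous of degree one in $T$, so take $\Lambda=1$. Since $f_m(T)\succeq mT^2$, the definition of $\Lambda$ gives the first three bounds in

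$$\|T\|\le\frac1n,\qquad\|T\|_F^2\le\frac1n,\qquad\|TX\|^2\le\frac1n,\qquad\mathrm E\|TY\|^4\le\frac C{n^2}.\tag{13}$$

The fourth follows from Chevet's inequality and concentration.

Let $\Gamma(x,y)$ be the quadratic form of $H$ on the sphere $|x|^2+|y|^2=1$. Its gradient in $Y$ is $2T(Xx+Yy)y^T$, whose norm is at most $2\|TX\|+2\|TY\|$. Hence

$$\mathrm{Var}\,\|H\|\le C/n,\qquad\mathrm{Var}\,\lambda_{\max}(H)\le C/n.\tag{14}$$

It therefore suffices to bound $\mathrm E\|H\|$ from both sides.

*Upper bound.* With $v=T^{1/2}u$,

$$\Gamma(x,y)=\max_{u\in\mathbb R^N}\{2v^T(Xx+Yy)-|u|^2\}-x^TX^TTXx-|y|^2\,\mathrm{Tr}\,T.$$

Define $\tilde\Gamma$ by replacing $v^TYy$ with $|y|g^Tv+|v|h^Ty$, where $g$ and $h$ are independent standard Gaussian vectors. The inequalities of Slepian and Gordon (Gordon, 1985; see also Thrampoulidis et al., 2015) give

$$\Pr\{\max\Gamma>t\}\le2\Pr\{\max\tilde\Gamma\ge t\},\qquad\Pr\{\min\Gamma<-t\}\le2\Pr\{\min\tilde\Gamma\le-t\}.\tag{15}$$

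To check their hypotheses, add $|v||y|\xi$ to $v^TYy$, with $\xi$ an independent standard normal variable. The covariance of this process exceeds that of its replacement by $(|v||v'|-v^Tv')(|y||y'|-y^Ty')\ge0$, with equality when $y=y'$. Conditioning on the sign of $\xi$ removes the added term at the cost of the factor $2$. The unbounded range of $u$ is handled by taking balls of growing radius, since the maximisers are almost surely bounded.

Let $\delta=\frac12(s/n)^{1/4}$. By (5), there is an $m$ with $m\|T\|\le1-\delta$ at which the objective defining $\Lambda$ is at most $1+3\delta$. In particular $1/m\le3/n$. Put $P_\pm=T(I\mp mT)^{-1}$. Then

$$0\preceq\pm(P_\pm-T)\preceq f_m(T),\qquad P_\pm^2\preceq T^2/\delta^2.$$

Use $2|v||h^Ty|\le m\,u^TTu+|h|^2|y|^2/m$ and maximise over $u$. With $\zeta=Xx+|y|g$, this gives

$$\begin{aligned}\pm\tilde\Gamma(x,y)&\le\pm\big(\zeta^TP_\pm\zeta-x^TX^TTXx-|y|^2\mathrm{Tr}\,T\big)+|h|^2|y|^2/m\\&\le x^TX^Tf_m(T)Xx+|y|^2\Big(\frac nm+\mathrm{Tr}f_m(T)\Big)+\rho_\pm\ \le\ 1+3\delta+\rho_\pm,\end{aligned}$$

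where

$$\rho_\pm=|X^TP_\pm g|+|g^TP_\pm g-\mathrm{Tr}P_\pm|+\big||h|^2-n\big|/m.$$

By (13), $\mathrm E\rho_\pm\le C\delta^{-1}\sqrt{s/n}$. Markov's inequality and (15) bound the median of $\|H\|$ by $1+C(s/n)^{1/4}$. By (14), the same bound holds for its mean.

*Lower bound.* We show that $\mathrm E\lambda_{\max}(H)\ge1-Cn^{-1/6}$. As $\lambda_{\max}(H)\ge0$, we may assume that $n$ is large. Now put $\delta=n^{-1/6}$ and $z=\mathrm E\lambda_{\max}(H)+2\delta$. We may also assume $z\le1$.

Let $K=Y^TTY-\mathrm{Tr}(T)I$, and define the events

$$\Omega=\{H\preceq(z-\delta)I\}\ \subset\ \Omega_0=\{K\preceq(z-\delta)I\}.$$

By (14), $\Pr(\Omega^c)\le C/(n\delta^2)\le1/2$. Write $\langle\cdot\rangle$ for expectation conditional on $\Omega_0$. On $\Omega_0$ put

$$Q=(zI-K)^{-1}\preceq I/\delta,\qquad W=TYQY^TT,\qquad m_0=\langle\mathrm{Tr}\,Q\rangle.$$

We shall use the following observation twice. Let $g$ be a standard Gaussian vector, and let $P$ be a symmetric matrix defined on an event $\Omega'\supset\Omega_0$, with $(P,\Omega')$ independent of $g$. The Cauchy–Schwarz inequality and $\mathrm{Var}(g^TPg\mid P)=2\|P\|_F^2$ give

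$$|\langle g^TPg-\mathrm{Tr}P\rangle|\le2\big(\mathrm E[\|P\|_F^2;\Omega']\big)^{1/2}.\tag{16}$$

First, remove a column. Write $Y=(g,Y')$ and define $K',Q',W'$ from $Y'$, with $\Omega'=\{K'\preceq(z-\delta)I\}$. The Schur complement formula gives

$$1/Q_{11}=z+\mathrm{Tr}\,T-g^T(T+W')g.$$

It also shows that $W-W'$ is positive semi-definite of rank at most one. Thus $\mathrm{Tr}\,W'\ge\mathrm{Tr}\,W-\|TY\|^2/\delta$ on $\Omega_0$. On $\Omega'$ we have $\|W'\|_F\le\sqrt n\,\|TY'\|^2/\delta$. Exchangeability of the columns, Jensen's inequality, (13) and (16) yield

$$\frac n{m_0}=\frac1{\langle Q_{11}\rangle}\le\Big\langle\frac1{Q_{11}}\Big\rangle\le z-\mathrm{Tr}\langle W\rangle+\frac C{\delta\sqrt n}.\tag{17}$$

In particular $m_0\ge n/2$. Set $m=m_0-3\sqrt n/\delta$. Then $m\ge n/4$ and $n/m\le n/m_0+C/(\delta\sqrt n)$.

Next, remove the $l$th row $y_l^T$ of $Y$. Put

$$Q_l=(zI-K+t_ly_ly_l^T)^{-1},\qquad q_l=y_l^TQ_ly_l.$$

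The matrix $K-t_ly_ly_l^T$ does not depend on $y_l$, so (16) applies with $\Omega'=\{K-t_ly_ly_l^T\preceq(z-\delta)I\}$, on which $\|Q_l\|_F\le\sqrt n/\delta$. On $\Omega_0$, the difference $Q-Q_l$ has rank at most one and norm at most $1/\delta$. Hence $\langle q_l\rangle\ge m$.

On $\Omega_0$, positivity of $zI-K$ gives $t_lq_l<1$, and the Sherman–Morrison formula gives

$$W_{ll}=\frac{t_l^2q_l}{1-t_lq_l}.$$

This is an increasing convex function of $q_l$. It follows that $mt_l<1$ and $\langle W_{ll}\rangle\ge f_m(t_l)$. Changing the sign of a row of $Y$ preserves $K$, so $\langle W\rangle$ is diagonal. We have proved

$$0<m<1/\|T\|,\qquad\langle W\rangle\succeq f_m(T).\tag{18}$$

Finally, on $\Omega$ the Schur complement of $zI-K$ in $zI-H$ is positive, which means that $X^TWX\preceq zI$. For a unit vector $x$, (13) gives $\mathrm E|Y^TTXx|^4\le3$. Therefore

$$x^TX^T\langle W\rangle Xx\le z+\frac2\delta\,\mathrm E\big[|Y^TTXx|^2;\Omega^c\big]\le z+\frac C{\delta^2\sqrt n}.\tag{19}$$

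By (17)–(19), $m$ is feasible in the definition of $\Lambda$, and both terms of the objective at $m$ are at most $z+C/(\delta^2\sqrt n)$. Hence

$$1=\Lambda\le\mathrm E\lambda_{\max}(H)+Cn^{-1/6}.$$

Together with the upper bound and (14), this proves Theorem 2. ∎
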